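\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pb}{\overline{\Phi}}

\title{Pocock's test is conservative under random group effects and exchangeable information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random group effects that are omitted from a group sequential Poisson regression do not average out as the groups grow. In a design balanced across groups, the quasi-likelihood Wald statistics converge to a standardized Brownian motion observed at random times with exchangeable increments. We find the exact range of the type~I error of Pocock's two-sided test at such times. For any number~$K$ of analyses and any overall level $\alpha\le .05$, the error is at most $\alpha$ and at least $1-\prod_{k\le K}(1-p/k)$, where $p$ is the nominal level of each analysis. Both bounds are sharp, and neither needs a moment condition. They follow from a concavity theorem for Gaussian Markov chains, which holds for all $K$ when the critical value is at least $(3+\sqrt6)^{1/2}$. This threshold cannot be lowered.
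\end{abstract}

\section{Introduction and background}

The critical values of a group sequential test are computed from a planned schedule of information. Pocock's (1977) test rejects at the first of $K$ analyses at which the standardized statistic exceeds $c_P=c_P(K,\alpha)$ in absolute value, where
\begin{equation}\label{pocock}
\P\Big(\max_{k\le K}|B(k)|/\sqrt k>c_P\Big)=\alpha
\end{equation}
and $B$ is standard Brownian motion. This calibration supposes that all groups are equally informative. If they are not, the type~I error can be as large as $1-(1-p)^K$, where $p$ is the nominal level of one analysis. For $K=10$ and $\alpha=.05$ that is twice the intended level.

Aronowitz and Bartroff (2026) study group sequential quasi-maximum likelihood estimators (QMLEs) when observations in the same group are dependent. Their main example is a Poisson regression in which group $k$ carries a random effect $U_k$ that the fitted likelihood leaves out. We ask what happens to the test run by an analyst who fits that likelihood, trusts its standard errors, and uses $c_P$. Does it keep its level?

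The number of random effects stays equal to $K$ however large the groups become, so they remain in the limit. If the groups share a design, the Wald statistics for a slope converge to $B(T_k)/\sqrt{T_k}$, where $T_k=e^{U_1}+\dots+e^{U_k}$ (Theorem~\ref{thm:limit}). Groups of equal size thus supply unequal information, and given the $U_k$ the test may be liberal or conservative. The question is which effect wins on average.

Our main result is that the conservative one always does. If the increments of $T_k$ are positive, exchangeable and independent of $B$, and $\alpha\le.05$, then
\begin{equation}\label{main}
1-\prod_{k=1}^K\Big(1-\frac pk\Big)\;\le\;\P\Big(\max_{k\le K}\frac{|B(T_k)|}{\sqrt{T_k}}>c_P\Big)\;\le\;\alpha .
\end{equation}
Normal random effects already produce every value strictly between the bounds. For normal responses with known variance, \eqref{main} is also a finite-sample statement about trials with random group sizes, such as trials analyzed at fixed calendar intervals under i.i.d.\ accrual.

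The closest antecedents concern unequal group sizes. Pocock (1977) suggested retaining the nominal levels when group sizes vary moderately. Jennison and Turnbull (2000, Chapter~3) examine this numerically, and Proschan et al.\ (1992) study how much unfavorable schedules can inflate the error. These works show that the error is often close to $\alpha$ and can exceed it. We know of no earlier result guaranteeing the level for a general class of random schedules.

Section~\ref{sec:gauss} states the Gaussian inequalities, Section~\ref{sec:pois} applies them to the QMLE, and Section~\ref{sec:num} gives numerical values. Proofs are in the appendices.

\subsection{Other related literature}

Jennison and Turnbull (1997) derive the Brownian limit for correctly specified regression models. Error spending (Lan and DeMets, 1983) handles unequal information by recomputing the boundary, whereas here the boundary is left unchanged. Recent work optimizes the times of the analyses (He et al., 2026) and extends asymptotic validity to martingale data whose average conditional variance stabilizes (Mathis and Waudby-Smith, 2026). In our model the information per observation changes from group to group even in the limit.

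It is well known that a log link protects slopes from omitted multiplicative effects (Gail et al., 1984; Hausman et al., 1984), and Theorem~\ref{thm:limit} is a routine sequential version of this fact. The new ingredient is Theorem~\ref{thm:concave}. The crossing probability studied there is known to be monotone in each correlation (\v Sid\'ak, 1968), but averaging over schedules requires a second-order property. Inequality~\eqref{main} resembles the theorem of Bakirov and Sz\'ekely (2006) that the fixed-sample $t$-test is conservative under unequal variances at small levels, though we do not use their method.

\section{Repeated tests at random information times}\label{sec:gauss}

\subsection{Notation and a concavity theorem}

Let $\phi$ and $\Pb$ be the standard normal density and upper tail. For $c>0$ put $p=2\Pb(c)$. Given $r=(r_2,\dots,r_K)\in[0,1]^{K-1}$ and independent standard normals $\eps_k$, define
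\[
Z_1=\eps_1,\qquad Z_k=\sqrt{r_k}\,Z_{k-1}+\sqrt{1-r_k}\,\eps_k,\qquad
A_c(r)=\P\Big(\max_{k\le K}|Z_k|>c\Big).
\]
The function $A_c$ is continuous. For fixed $0<t_1<\dots<t_K$, the vector $(B(t_k)/\sqrt{t_k})_k$ has the law of $(Z_k)_k$ with $r_k=t_{k-1}/t_k$. Let
\[
c_*=(3+\sqrt6)^{1/2}=2.3344\ldots,
\]
the largest zero of the Hermite polynomial $\He_4(z)=z^4-6z^2+3$.

\begin{theorem}\label{thm:concave}
Suppose that
\begin{equation}\label{cond}
c\ge c_*,\qquad\text{or}\qquad K=3\text{ and }c^2\ge5.2,\qquad\text{or}\qquad K=2 .
\end{equation}
Then $A_c(r)$ is concave in each $r_k$ when the other coordinates are fixed.
\end{theorem}

The proof is in Appendices~\ref{app:concave} and~\ref{app:lemmas}. Pocock's constants increase with $K$ and decrease with $\alpha$, and their tabulated values include $c_P(3,.05)=2.289$ and $c_P(4,.05)=2.361$ (Pocock, 1977). Since $\sqrt{5.2}<2.281$, condition~\eqref{cond} holds for $c=c_P(K,\alpha)$ whenever $K\ge2$ and $\alpha\le.05$.

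\subsection{Sharp bounds for exchangeable increments}

The next theorem also allows unequal planned group sizes.

\begin{theorem}\label{thm:exch}
Assume \eqref{cond}. Let $0=N_0<N_1<\dots<N_K$ be integers, let $V_1,\dots,V_{N_K}$ be positive exchangeable random variables independent of $B$, and put $T_k=V_1+\dots+V_{N_k}$. Then
\begin{equation}\label{exch}
1-\prod_{k=1}^K\Big(1-p\,\frac{N_k-N_{k-1}}{N_k}\Big)\le
\P\Big(\max_{k\le K}\frac{|B(T_k)|}{\sqrt{T_k}}>c\Big)\le
\P\Big(\max_{k\le K}\frac{|B(N_k)|}{\sqrt{N_k}}>c\Big).
\end{equation}
If the $\log V_i$ are i.i.d.\ normal with variance $\sigma^2$, the middle term is continuous in $\sigma$, equals the upper bound at $\sigma=0$, and tends to the lower bound as $\sigma\to\infty$.
\end{theorem}

The proof is in Appendix~\ref{app:exch}. Taking $N_k=k$ and $c=c_P$ gives \eqref{main}. The lower bound there has a simple meaning. When the increments have very different orders of magnitude, the statistic changes only when a group sets a new record for information, and it is then replaced by an independent one. Group $k$ sets a record with probability $1/k$.

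\subsection{The role of the assumptions}

\begin{proposition}\label{prop:sharp}
\emph{(i)} If $\sqrt3<c<c_*$, there is a $K$ for which $A_c$ is not concave in $r_2$.

\emph{(ii)} Let $K=2$ and $\alpha\le.05$. The test of O'Brien and Fleming (1979), calibrated to level $\alpha$ for equal increments, has type~I error greater than $\alpha$ for i.i.d.\ lognormal increments with sufficiently large $\sigma$.
\end{proposition}

The proof is in Appendix~\ref{app:sharp}. By (i), $c_*$ is the best threshold in Theorem~\ref{thm:concave} that works for all $K$. This does not rule out \eqref{exch} for smaller $c$. By (ii), the guarantee depends on the shape of the boundary.

\section{Poisson regression with omitted group effects}\label{sec:pois}

\subsection{Set up}

Each of the $K$ groups has $m$ observations with the same covariate vectors $x_1,\dots,x_m\in\mathbb R^d$, as in the example and simulations of Aronowitz and Bartroff (2026, Section~4). Given real random effects $U=(U_1,\dots,U_K)$, whose law does not depend on $m$, the responses are independent with
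\begin{equation}\label{model}
Y_{ki}\mid U\sim\text{Poisson}\big(\exp(x_i^T\theta_0+U_k)\big).
\end{equation}
We assume that the $x_i$ are uniformly bounded with first coordinate~$1$, and that $m^{-1}\sum_ie^{x_i^T\theta_0}x_ix_i^T$ converges to a positive definite matrix $H$. The QMLE $\hat\theta_k$ at analysis $k$ maximizes
\[
\ell_k(\theta)=\sum_{j\le k}\sum_{i\le m}\big(Y_{ji}x_i^T\theta-e^{x_i^T\theta}\big).
\]
Fix $a\ne0$ with first coordinate $0$, so that $a^T\theta$ does not involve the intercept. The usual Wald statistic, evaluated at the true value, is
\[
W_k=\frac{a^T(\hat\theta_k-\theta_0)}{(a^T\hat H_k^{-1}a)^{1/2}},\qquad \hat H_k=-\nabla^2\ell_k(\hat\theta_k).
\]

\subsection{Asymptotic distribution}

\begin{theorem}\label{thm:limit}
Let $T_k=\sum_{j\le k}e^{U_j}$ and $\iota=(1,0,\dots,0)^T$. As $m\to\infty$ with $K$ fixed, $\hat\theta_k\to\theta_0+\iota\log(T_k/k)$ in probability, and
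\[
(W_1,\dots,W_K)\overset{\mathcal D}{\longrightarrow}\big(B(T_1)/\sqrt{T_1},\dots,B(T_K)/\sqrt{T_K}\big),
\]
where $B$ is independent of $U$.
\end{theorem}

The proof is in Appendix~\ref{app:limit}. Each $W_k$ is asymptotically standard normal, but their joint limit is a normal mixture.

For these designs, this corrects the normal limit asserted in Section~3 of Aronowitz and Bartroff (2026). With their normalization $\E e^{U_1}=1$, that limit would make the error of the first intercept estimate asymptotically $\mathcal N(0,\operatorname{Var}e^{U_1})$. The error actually converges to $U_1$, and a nondegenerate centered normal variable cannot satisfy $\E e^{U_1}=1$. The cause is that the information matrix in their equation~(42) grows with the group size, so their regularity condition~(C6) fails.

\subsection{Bounds for the type I error}

Combining Theorems~\ref{thm:exch} and~\ref{thm:limit} answers the question in the introduction.

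\begin{corollary}\label{cor}
In model \eqref{model} let $U_1,\dots,U_K$ be exchangeable, and let $K\ge2$, $\alpha\le.05$ and $p=2\Pb(c_P(K,\alpha))$. Then
\[
1-\prod_{k=1}^K\Big(1-\frac pk\Big)\le\lim_{m\to\infty}\P\Big(\max_{k\le K}|W_k|>c_P(K,\alpha)\Big)\le\alpha .
\]
Every value above the lower bound and at most $\alpha$ is attained by i.i.d.\ effects $U_k\sim\mathcal N(-\sigma^2/2,\sigma^2)$ for some $\sigma\ge0$.
\end{corollary}

In particular, the repeated confidence intervals $a^T\hat\theta_k\pm c_P(a^T\hat H_k^{-1}a)^{1/2}$ have limiting simultaneous coverage at least $1-\alpha$. The common design matters here. If the treatment allocation varies between groups, the $U_k$ can confound the treatment effect itself.

\section{Numerical example}\label{sec:num}

Table~\ref{tab} evaluates the bounds at $\alpha=.05$ from Pocock's tabulated constants. Its last column is $1-(1-p)^K$, the supremum of the error over all deterministic schedules.

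\begin{table}[ht]
\centering
\begin{tabular}{cccccc}
\toprule
&&&\multicolumn{2}{c}{Exchangeable increments}&Any schedule\\
$K$&$c_P$&$p$&Infimum&Maximum&Supremum\\
\midrule
2&2.178&.0294&.044&.050&.058\\
3&2.289&.0221&.040&.050&.065\\
4&2.361&.0182&.037&.050&.071\\
5&2.413&.0158&.036&.050&.077\\
10&2.555&.0106&.031&.050&.101\\
\bottomrule
\end{tabular}
\caption{Type I error of Pocock's two-sided test with $\alpha=.05$.}\label{tab}
\end{table}

The epilepsy design used by Aronowitz and Bartroff (2026) has $K=4$. Under their model, the limiting error of the test for a treatment effect therefore lies between $.037$ and $.050$, whatever the law of the period effects. This is a statement about model~\eqref{model}, which does not include correlation between visits of the same patient.

\section{Conclusions}

At two-sided levels up to $5\%$, equally informative groups are the least favorable case for Pocock's test among all exchangeable schedules. The test therefore tolerates random group sizes, and omitted group effects in a balanced Poisson regression, with no change of critical value. We have not settled whether \eqref{exch} holds for every $c$, for one-sided tests, or for repeated $\chi^2$ tests.

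\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Aronowitz, J. and Bartroff, J. (2026). Non-asymptotic bounds for quasi-MLE, misspecified models, and dependence under group sequential sampling. arXiv:2606.07499.
\item Bakirov, N.~K. and Sz\'ekely, G.~J. (2006). Student's $t$-test for Gaussian scale mixtures. \emph{J. Math. Sci.}, 139:6497--6505.
\item Gail, M.~H., Wieand, S., and Piantadosi, S. (1984). Biased estimates of treatment effect in randomized experiments with nonlinear regressions and omitted covariates. \emph{Biometrika}, 71:431--444.
\item Hausman, J., Hall, B.~H., and Griliches, Z. (1984). Econometric models for count data with an application to the patents--R\&D relationship. \emph{Econometrica}, 52:909--938.
\item He, Z., Yu, F., Cro, S., and Billot, L. (2026). Joint optimisation of interim timing and stopping boundaries in group sequential trials. arXiv:2610.39104.
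\item Jennison, C. and Turnbull, B.~W. (1997). Group sequential analysis incorporating covariate information. \emph{J. Amer. Statist. Assoc.}, 92:1330--1341.
\item Jennison, C. and Turnbull, B.~W. (2000). \emph{Group Sequential Methods with Applications to Clinical Trials}. Chapman \& Hall.
\item Lan, K.~K.~G. and DeMets, D.~L. (1983). Discrete sequential boundaries for clinical trials. \emph{Biometrika}, 70:659--663.
\item Mathis, C. and Waudby-Smith, I. (2026). Confidence horizons. arXiv:2608.03889.
\item O'Brien, P.~C. and Fleming, T.~R. (1979). A multiple testing procedure for clinical trials. \emph{Biometrics}, 35:549--556.
\item Pocock, S.~J. (1977). Group sequential methods in the design and analysis of clinical trials. \emph{Biometrika}, 64:191--199.
\item Proschan, M.~A., Follmann, D.~A., and Waclawiw, M.~A. (1992). Effects of assumption violations on type I error rate in group sequential monitoring. \emph{Biometrics}, 48:1131--1143.
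\item \v Sid\'ak, Z. (1968). On multivariate normal probabilities of rectangles: their dependence on correlations. \emph{Ann. Math. Statist.}, 39:1425--1434.
\end{list}

\appendix

\section{Proof of Theorem~\ref{thm:concave}}\label{app:concave}

Let $(Z,Z')$ be standard bivariate normal with correlation $\sqrt R$, $0<R<1$. By Mehler's formula its density is $\phi(z)\phi(z')\sum_{n\ge0}R^{n/2}\He_n(z)\He_n(z')/n!$. Hence
\begin{equation}\label{Psi}
\Psi_c(R):=\P(|Z|>c,|Z'|>c)=p^2+4\phi(c)^2\sum_{n\ge1}\frac{\He_{2n-1}(c)^2}{(2n)!}R^n .
\end{equation}
This function is convex. For $K=2$ we have $A_c=2p-\Psi_c$, which settles that case.

For larger $K$ we need weighted versions of $\Psi_c$. Let $\mathcal G_c$ consist of the constant~$1$ and all mixtures, with respect to finite positive measures in $b$, of the functions
\[
g_{\lambda,b}(z)=\P\big(|\lambda z+\sqrt{1-\lambda^2}\,\eps_1|\le b\big),\qquad0<\lambda<1,\quad0<b\le c .
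\]
These functions are even and nonincreasing on $[0,\infty)$, and $\mathcal G_c\subseteq\mathcal G_y$ for $y\ge c$. Put
\[
\Lambda_c(g;R)=\E\big[g(Z')1\{|Z'|>c\}\mid Z=c\big],\qquad J_c(R)=\Lambda_c(1;R).
\]
Primes on $\Psi$, $\Lambda$ and $J$ denote derivatives in $R$. Gaussian decay justifies differentiating under the integrals below. We write $x^\pm=\max(\pm x,0)$. The following two lemmas are proved in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:J}
If $c\ge c_*$, then $J_c''\ge0$. If $\sqrt{5.2}\le c<c_*$, then $J_c''(R)\ge0$ for $R\ge1/4$, and $J_c''(R)\ge\frac32\He_3(c)\He_4(c)\phi(c)$ for all $R$.
\end{lemma}

\begin{lemma}\label{lem:Lambda}
If $c^2\ge5.2$ and $g\in\mathcal G_c$, then $\Lambda_c''(g;R)\ge-g(c)J_c''(R)^-$.
\end{lemma}

\subsection{The case $c\ge c_*$}

Fix $k$. By continuity we may assume that all the $r_i$ lie in $(0,1)$. Let $E_1$ be the event that $|Z_j|>c$ for some $j<k$, and $E_2$ the event that $|Z_l|>c$ for some $l\ge k$. Neither $\P(E_1)$ nor $\P(E_2)$ depends on $r_k$, so we must show that $\P(E_1\cap E_2)$ is convex in $r_k$. For $j<k\le l$ define
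\begin{align*}
\tilde g_j(z)&=\P(|Z_i|\le c\text{ for all }i<j\mid Z_j=z),\\
g_l(z)&=\P(|Z_i|\le c\text{ for all }i>l\mid Z_l=z).
\end{align*}
These functions do not depend on $r_k$, and they belong to $\mathcal G_c$. Indeed $g_K=1$. If $g_{l+1}\in\mathcal G_c$, then $g_{l+1}1_{[-c,c]}$ is a mixture of indicators $1_{[-b,b]}$ with $b\le c$, so $g_l$ is the same mixture of the $g_{\lambda,b}$ with $\lambda=\sqrt{r_{l+1}}$. The reversed chain has the same form as the original, which gives the claim for $\tilde g_j$.

Decomposing according to the first and last crossings, the Markov property gives
\begin{equation}\label{firstlast}
\P(E_1\cap E_2)=\sum_{j<k\le l}\E\big[\tilde g_j(Z_j)g_l(Z_l);\ |Z_j|>c,\ |Z_l|>c\big].
\end{equation}
The squared correlation of $Z_j$ and $Z_l$ is $r_{j+1}\cdots r_l$, which is linear in $r_k$. For $g,\tilde g\in\mathcal G_c$, splitting according to the smaller of $|Z|$ and $|Z'|$ gives
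\begin{multline}\label{split}
\E\big[\tilde g(Z)g(Z');\ |Z|>c,\ |Z'|>c\big]\\
=2\int_c^\infty\phi(y)\big[\tilde g(y)\Lambda_y(g;R)+g(y)\Lambda_y(\tilde g;R)\big]\,dy .
\end{multline}
When $c\ge c_*$, the lemmas show that the integrand is convex in $R$. Thus every term of \eqref{firstlast} is convex in $r_k$.

\subsection{The case $K=3$ and $\sqrt{5.2}\le c<c_*$}

By reversing the chain it suffices to treat $R=r_2$. Let $\eta=\He_3\phi$, so that $\eta'=-\He_4\phi$ and $\eta$ is positive and increasing on $[\sqrt{5.2},c_*]$. Direct evaluation gives $\eta(\sqrt{5.2})^2>.022$ and $\eta(c_*)^2<1.013\,\eta(\sqrt{5.2})^2$. By \eqref{Psi}, $\Psi_c''\ge\eta(c)^2/3$.

Here \eqref{firstlast} has two terms, one of which is $\Psi_c(r_3R)$. By \eqref{split}, Lemma~\ref{lem:Lambda} and $g_2\le1$, its second derivative in $R$ is at least
\begin{equation}\label{K3}
\frac{r_3^2\eta(c)^2}{3}+2\int_c^\infty\phi(y)g_2(y)J_y''(R)^+dy-D,\qquad D=4\int_c^\infty\phi(y)J_y''(R)^-dy .
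\end{equation}
Lemma~\ref{lem:J} gives $D=0$ if $R\ge1/4$, and in all cases
\[
D\le3\big[\eta(c_*)^2-\eta(c)^2\big]\le.04\,\eta(c)^2 .
\]
So \eqref{K3} is nonnegative if $R\ge1/4$ or $r_3\ge.35$.

Suppose that $R<1/4$ and $r_3<.35$. For $c\le y\le3.5$ we have $\sqrt{r_3}\,y<c$, and hence $g_2(y)\ge\P(-c\le\eps_1\le0)>.48$. By \eqref{split}, $\Psi_c=4\int_c^\infty\phi(y)J_y\,dy$. The middle term of \eqref{K3} is therefore at least $.24[\Psi_c''(R)-\Psi_{3.5}''(R)]$. Since $n(n-1)4^{2-n}\le2$, and the coefficients of $\Psi_{3.5}$ are nonnegative with sum $2\Pb(3.5)$, we have $\Psi_{3.5}''(R)\le4\Pb(3.5)<.001$. Finally, $.24[\eta(c)^2/3-.001]>.04\,\eta(c)^2$.\qed

\section{Proofs of Lemmas~\ref{lem:J} and~\ref{lem:Lambda}}\label{app:lemmas}

Throughout this appendix,
\begin{gather*}
v=c^2\ge5.2,\qquad\rho=\sqrt R,\qquad s=\sqrt{1-R},\qquad\xi=c/s,\\
X=\xi^2=\frac v{1-R},\qquad\tau=\rho X,\qquad\mu_\pm=(1\pm\rho)\xi,\qquad\gamma=\frac{1+\rho-3R}{\rho^3}.
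\end{gather*}

\subsection{The second derivative of the conditional tail}

For $z=c+s\beta$ we have $\P(|Z'|>z\mid Z=c)=\Pb(\mu_-+\beta)+\Pb(\mu_++\beta)$. Let $Q(z)$ be the second derivative of this probability in $R$, with $z$ and $c$ fixed. Thus $Q(c)=J_c''(R)$. The first two derivatives of $\beta$ are $\beta/(2s^2)$ and $3\beta/(4s^4)$. Those of $\mu_-$ are $-\mu_-/(2\rho s^2)$ and $\gamma\mu_-/(4s^4)$, and those of $\mu_+$ follow on replacing $\rho$ by $-\rho$. Therefore
\begin{equation}\label{Q1}
4s^4Q(z)=\phi(\mu_-+\beta)\big[P_-(\beta)+e^{-2\tau-2\rho\xi\beta}P_+(\beta)\big],
\end{equation}
where
\begin{align*}
P_-(\beta)&=(\mu_-+\beta)(\beta-\mu_-/\rho)^2-3\beta-\gamma\mu_-,\\
P_+(\beta)&=(\mu_++\beta)(\beta+\mu_+/\rho)^2-3\beta+(1-\rho-3R)\mu_+/\rho^3 .
\end{align*}

A second form is more useful for small $\rho$. With $\zeta=\xi+\beta$, we have
\[
P_\mp=(\zeta\mp\rho\xi)(\zeta\mp\xi/\rho)^2-3\zeta\pm(4R-1)\xi/\rho^3 .
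\]
Put $Y=\zeta^2$ and $C(t)=\sqrt t\coth\sqrt t$. Collecting the even and odd parts in $\rho$ gives
\begin{gather}
Q(z)=\frac{\phi(\zeta)e^{-RX/2}\sinh(\rho\xi\zeta)}{2s^4\rho\xi}\,L(Y),\label{Q2}\\
L(Y)=C(RXY)\Big(Y+2X+\frac XR-3\Big)-X\Big((2+R)Y+X-4+\frac1R\Big).\nonumber
\end{gather}
Also, Mehler's formula on the diagonal shows that
\begin{equation}\label{diag}
\frac{dQ}{dz}(c)=-2\phi(c)\sum_{n\ge2}n(n-1)R^{n-2}\frac{\He_{2n}(c)^2}{(2n)!}\le0 .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:J}}

Since $\mu_+^2=v(1+\rho)/(1-\rho)>3$,
\begin{equation}\label{Pplus}
P_+(0)\ge\frac{\mu_+^3}R\Big(1-\frac{3\rho}{\mu_+^2}\Big)>0 .
\end{equation}
The sign of $P_-(0)$ is that of $\tau(1-\rho)^2-(1+\rho-3\rho^2)$, which equals $(3-5\rho)^2/4$ when $\tau=13/4$. Thus $J_c''(R)\ge0$ if $\tau\ge13/4$. This covers $R\ge1/4$, since then $\tau\ge2v/3>13/4$.

Now let $\tau<13/4$, so that $R<1/4$, and put $t=\tau^2$. By Lambert's continued fraction,
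\[
C(t)=1+\frac t{3+w},\qquad w=\frac t{5+w_2},\qquad w_2\ge\frac t{7+t/9}\ge y:=\frac t{8.2}.
\]
Put $\delta=w-w_2$. Then $t=w(5+w-\delta)$ and $0<w<2.2$. Moreover $\delta\le y(3.2-y)/(5+y)\le.4$, because $y^2-2.8y+2>0$. Write $X=3+w+x$, and note that $x+3>0$. Substitution gives
\begin{align}
(3+w)L(X)&=X^3+3t(X-1)-(3+w)(3X^2-7X+3+t)\nonumber\\
&=x^3-6x+w\big[(4-3\delta)x+2w(1-\delta)-3\delta\big].\label{Gamma}
\end{align}
For $x>0$ the square bracket is at least $2.8x-1.2$.

Let $x_0=v-3$ and $x_1=\min(x_0,\sqrt6)\ge2.2$. We claim that \eqref{Gamma} is at least $x_1^3-6x_1$. This is clear if $x\ge x_1$. If $x<x_1$, the identity $X(X-v)=t$ gives
\[
0<(x+3)(x_1-x)\le(x+3)(x_0-x)=w(2x-2-x_0+\delta)\le.85\,w .
\]
Positivity forces $x>1.9$, so the square bracket in \eqref{Gamma} exceeds $4$. On the other hand,
\[
(x_1^3-6x_1)-(x^3-6x)\le12(x_1-x)\le12(.85)w/4.9<4w .
\]
This proves the claim.

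If $c\ge c_*$, then $x_1=\sqrt6$ and $L(X)\ge0$. Otherwise $L(X)$ is at least the negative number $(x_0^3-6x_0)/3=\He_3(c)\He_4(c)/(3c)$. By \eqref{Q2},
\[
J_c''(R)=\frac{c\phi(c)}2\cdot\frac{e^{-RX}\sinh\tau}{s^5\tau}\cdot L(X).
\]
The middle factor is positive and at most $(4/3)^{5/2}\sinh(3.25)/3.25<9$. The lemma follows.\qed

\subsection{Proof of Lemma~\ref{lem:Lambda}: Reduction to an integral}

The case $g=1$ is trivial, so by linearity we may take $g=g_{\lambda,b}$. On $(0,\infty)$ the function $f=-g'$ is a positive multiple of
\[
\exp\Big(-\frac{\lambda^2z^2}{2(1-\lambda^2)}\Big)\sinh\frac{\lambda bz}{1-\lambda^2},
\]
which is log-concave. Put $y=\lambda v/(1-\lambda^2)$. Since $b\le c$,
\[
\frac{cf'(c)}{f(c)}\le y\coth y-\lambda y\le(1-\lambda)y+\frac1{1+y}
=\frac v2-\frac{v(1-\lambda)}{2(1+\lambda)}+\frac1{1+y}\le\frac v2 .
\]
The last step uses $(1+y)v(1-\lambda)=v(1-\lambda)+\lambda v^2/(1+\lambda)\ge v\ge2(1+\lambda)$. Hence $F(\beta)=f(c+s\beta)$ satisfies
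\begin{equation}\label{F}
(\log F)'(\beta)\le(1-R)\xi/2\qquad\text{for }\beta\ge0 .
\end{equation}
Now $\Lambda_c''(g;R)=\int_c^\infty f(z)[Q(c)-Q(z)]\,dz$ and $\int_c^\infty f=g(c)$. It is therefore enough to show that
\begin{equation}\label{goal}
\int_0^\infty F(\beta)\big[Q(c+s\beta)-Q(c)^+\big]\,d\beta\le0 .
\end{equation}

\subsection{Proof of \eqref{goal} for $\rho\ge2/5$}

Here $\mu_+^2\ge12$, so \eqref{Pplus} gives $\mu_+^3/R\le\frac43P_+(0)$. Thus
\[
P_+(\beta)-P_+(0)\le\frac{\mu_+^3}R\big(e^{3\beta/\mu_+}-1\big)\le P_+(0)\big(e^{4\beta/\mu_+}-1\big).
\]
Since $2\rho\xi\mu_+=2\rho v/(1-\rho)\ge4$, it follows that $e^{-2\rho\xi\beta}P_+(\beta)\le P_+(0)$.

Write $\mu=\mu_-$ and $P_-(\beta)=p_0+p_1\beta+p_2\beta^2+\beta^3$, where
\[
p_0=\mu(\mu^2/R-\gamma),\qquad p_1=\mu^2(1-2\rho)/R-3,\qquad p_2=-\mu(2/\rho-1).
\]
Let $G=4s^4Q(c)/\phi(\mu)$, so that $G\ge p_0$. The square bracket in \eqref{Q1} is at most
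\[
G^+(1+\mu\beta)+\Pi(\beta),\qquad\text{where }\Pi(\beta)=(p_1-\mu p_0^+)\beta+p_2\beta^2+\beta^3 .
\]
As $e^{-\mu\beta}(1+\mu\beta)\le1$, we obtain
\begin{equation}\label{large}
Q(c+s\beta)-Q(c)^+\le\frac{\phi(\mu)}{4s^4}\,e^{-\mu\beta-\beta^2/2}\,\Pi(\beta).
\end{equation}

If $\rho\ge1/2$, then $\Pi(\beta)\le\beta^3-3\beta$. If $2/5\le\rho<1/2$, then
\[
p_1-\mu p_0^++3=\frac{\mu^2}R\big[1-2\rho-(\mu^2-R\gamma)^+\big]\le\gamma(1-2\rho)\le\frac{23}8 .
\]
For the first inequality, $R\gamma\ge3/2>1-2\rho$, so the middle expression is largest, as a function of $\mu^2$, at $\mu^2=R\gamma$. For the second, $\gamma(1-2\rho)$ decreases on this range of $\rho$. Also $\mu^2\ge v/3>1$, so $p_2\le-3$. Hence in this case $\Pi(\beta)\le\beta^3-3\beta^2$.

Each of $\beta^3-3\beta$ and $\beta^3-3\beta^2$ changes sign once on $(0,\infty)$, from negative to positive. Their integrals against $e^{-\beta^2/2}$ are $-1$ and $2-3\sqrt{\pi/2}$, both negative. These integrals therefore stay negative when a positive nonincreasing weight is inserted. By \eqref{F}, $F(\beta)e^{-\mu\beta}$ is such a weight, since $(1-R)\xi/2\le\mu$. With \eqref{large} this proves \eqref{goal}.

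\subsection{Proof of \eqref{goal} for $\rho\le2/5$}

We first show that, with $\kappa=4.1$,
\begin{equation}\label{Cmono}
C'(t)\sqrt{t+\kappa}\quad\text{is positive and nonincreasing for }t\ge0 .
\end{equation}
The expansion $C(t)=1+\sum_{j\ge1}2t/(t+\pi^2j^2)$ gives $C'>0$, $C-1\le t/3$ and $-C''\ge4\pi^2/(t+\pi^2)^3$. Direct differentiation and the product formula for $\sinh$ give
\[
C'+2tC''=\frac{C-1}{\sinh^2\sqrt t}\le\frac13\prod_{j\ge1}\Big(1+\frac t{\pi^2j^2}\Big)^{-2}\le\frac13\Big(1+\frac t{\pi^2}\Big)^{-3}\le-2\kappa C'' .
\]
Here we used $2\sum_{j\ge2}j^{-2}>1$ and $24\kappa>\pi^4$. This proves \eqref{Cmono}.

Put $h=Y-X=\beta(2\xi+\beta)$. By \eqref{Q2}, $Q(c+s\beta)$ equals $q(h)L(X+h)$ times a positive factor that does not depend on $\beta$, where
\[
q(h)=e^{-h/2}\sinh\sqrt{RX(X+h)}\,\big/\sinh\tau .
\]
The function $q$ is log-concave, so $q(h)\le e^{-\omega h}$ with $\omega=-q'(0)=(X-C(\tau^2))/(2X)$. We have $\omega>0$ because $C(\tau^2)\le1+\tau<X$. By \eqref{diag}, $L'(X)\le\omega L(X)$. Writing $\Delta(h)=L(X+h)-L(X)-hL'(X)$, we get
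\[
q(h)L(X+h)\le q(h)(1+\omega h)L(X)+q(h)\Delta(h)\le L(X)^++q(h)\Delta(h).
\]
So it suffices to show that
\begin{equation}\label{goal2}
\int_0^\infty F(\beta)q(h)\Delta(h)\,d\beta\le0 .
\end{equation}

Let $M=3X+X/R-3$, $h_0=X+\kappa/(RX)$, $u=(1+h/h_0)^{1/2}$ and $C_1=RXC'(\tau^2)$. Integrating \eqref{Cmono} gives $C(\tau^2+RXh)-C(\tau^2)\le2C_1h/(1+u)$. Therefore
\begin{align}
\Delta(h)&=(M+h)\big[C(\tau^2+RXh)-C(\tau^2)\big]-MC_1h\nonumber\\
&\le\frac{C_1h^2\,[2h_0(1+u)-M]}{h_0(1+u)^2}\le\frac{C_1h^2(h-h_1)}{h_0(1+u)^2},\label{Delta}
\end{align}
where $h_1=M-4h_0$ and the last step uses $u\le1+h/(2h_0)$. Since $R\le4/25$ and $v\ge5.2$,
\[
h_1=v-3+\frac{1-R}R\Big(v-\frac{4\kappa}v\Big)\ge6.25v-19.6 .
\]

Let $\E_*$ denote expectation under the density on $\beta>0$ proportional to $F(\beta)q(h)h^2(1+u)^{-2}$. By \eqref{Delta}, inequality \eqref{goal2} follows once $\E_*h\le h_1$. Write this density as $\beta^2e^{-\beta^2/2}\chi(\beta)$, so that
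\[
\chi(\beta)\propto F(\beta)e^{-\xi\beta}\sinh(\tau+\rho\xi\beta)(2\xi+\beta)^2(1+u)^{-2}.
\]
By \eqref{F} and $\tau\coth\tau\le\sqrt{1+\tau^2}$,
\[
(\log\chi)'\le\frac1\xi\Big(1+\sqrt{1+\tau^2}-\frac{(1+R)X}2\Big).
\]
Since $(1+R)^2X^2/4-(1+\tau^2)=v^2/4-1>0$, we have
\[
\frac{(1+R)X}2-\sqrt{1+\tau^2}\ge\Big(\frac v4-\frac1v\Big)\frac{1-R}{1+R}>.8 .
\]
Hence $(\log\chi)'\le.2/\xi<.1$. Integration by parts gives
\[
\E_*\beta^2=3+\E_*[\beta(\log\chi)']\le3+.1(\E_*\beta^2)^{1/2},
\]
so $\E_*\beta^2\le3.2$ and $\E_*\beta\le1.8$. Finally $\xi\le(25v/21)^{1/2}\le.48v$, and thus
\[
\E_*h\le3.6\xi+3.2\le1.73v+3.2\le6.25v-19.6\le h_1
\]
for $v\ge5.2$. This proves \eqref{goal2} and completes the proof of Lemma~\ref{lem:Lambda}.\qed

\section{Proof of Theorem~\ref{thm:exch}}\label{app:exch}

Put $R_k=T_{k-1}/T_k$ and $\bar r_k=N_{k-1}/N_k$. The middle term of \eqref{exch} is $\E A_c(R_2,\dots,R_K)$. We use the symmetry argument behind the classical reverse martingale property of sample means. Permuting $V_1,\dots,V_{N_k}$ leaves $T_k,\dots,T_K$ unchanged, so $\E[V_i/T_k\mid T_k,\dots,T_K]=1/N_k$ for $i\le N_k$. It follows that
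\begin{equation}\label{rev}
\E[R_k\mid R_{k+1},\dots,R_K]=\bar r_k .
\end{equation}
Theorem~\ref{thm:concave} and the conditional Jensen inequality now give
\[
\E A_c(\bar r_2,\dots,\bar r_{k-1},R_k,\dots,R_K)\le\E A_c(\bar r_2,\dots,\bar r_k,R_{k+1},\dots,R_K).
\]
Applying this for $k=2,\dots,K$ in turn proves the upper bound.

For the lower bound let
\[
\tilde A(r)=1-(1-p)\prod_{k=2}^K\big(1-p(1-r_k)\big).
\]
At a vertex of $[0,1]^{K-1}$, each $Z_k$ either equals $Z_{k-1}$ or is independent of the past, so $A_c=\tilde A$ there. Since $A_c$ is concave and $\tilde A$ is affine in each coordinate, $A_c\ge\tilde A$ on the whole cube. Repeated use of \eqref{rev} gives $\E\tilde A(R_2,\dots,R_K)=\tilde A(\bar r)$, which is the lower bound.

In the lognormal case we may take $V_i=e^{\sigma\zeta_i}$ with $\zeta_i$ i.i.d.\ standard normal. Continuity in $\sigma$ follows by bounded convergence. As $\sigma\to\infty$, each $T_k$ is dominated by its largest term, so $(R_2,\dots,R_K)$ converges almost surely to a vertex. Hence $\E(A_c-\tilde A)(R_2,\dots,R_K)\to0$.\qed

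\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

(i) Let $g(z)=\P(|Z_l|\le c\text{ for all }l\ge2\mid Z_2=z)$. By Mehler's formula,
\[
\frac{\partial^2A_c}{\partial r_2^2}\Big|_{r_2=0}=\frac{\He_3(c)\phi(c)}6\int_{-c}^cg\,\He_4\,\phi\,dz .
\]
As $\He_3(c)>0$, it suffices to make the integral positive. Let $Z_2,\dots,Z_K$ be the values, on a dyadic grid of $[0,t]$, of the stationary Ornstein--Uhlenbeck process with generator $\mathcal L=d^2/dz^2-z\,d/dz$. As the grid is refined, $g(z)$ decreases to the probability $g_t(z)$ of remaining in $[-c,c]$ until time $t$.

Let $\psi>0$ be the principal Dirichlet eigenfunction of $-\mathcal L$ on $(-c,c)$, with eigenvalue $\lambda$. It is even, and $\psi'(c)<0$. Also $\lambda<2$, since $1-z^2$ is the principal eigenfunction on $(-1,1)$ and has eigenvalue $2$. As $t\to\infty$, $e^{\lambda t}g_t$ converges in $L^2(\phi)$ to a positive multiple of $\psi$. Green's identity and $\mathcal L\He_4=-4\He_4$ give
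\[
(4-\lambda)\int_{-c}^c\psi\,\He_4\,\phi\,dz=2\phi(c)\He_4(c)\psi'(c)>0 .
\]
A large $t$ and a sufficiently fine grid therefore give the required example.

(ii) The two critical values are $c_1=\sqrt2\,c$ and $c$, and $\alpha\le.05$ implies $c>1.95$. Let $p_1=2\Pb(c_1)$. As $\sigma\to\infty$, $R_2$ tends to $0$ or $1$ with equal probabilities, so the error tends to $p+p_1[\frac12-\Pb(c)]$. With equal increments $Z_2=(Z_1+\eps_2)/\sqrt2$, and since $\Pb(1/2)<.31$,
\[
\alpha\le p+p_1\E\big[\Pb(Z_1-c_1)\mid Z_1>c_1\big]\le p+p_1\Big[\frac12-.19\,\frac{\Pb(c_1+1/2)}{\Pb(c_1)}\Big].
\]
The normal hazard rate at $z>0$ is at most $z+1/z$. Hence, for $c>1.95$,
\[
.19\,\frac{\Pb(c_1+1/2)}{\Pb(c_1)}\ge.19\,e^{-c/\sqrt2-.31}>\frac{\phi(c)}c>\Pb(c).
\]
The middle inequality holds at $c=1.95$, and the ratio of its left side to its right side increases with $c$. Thus the limiting error exceeds $\alpha$.\qed

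\section{Proof of Theorem~\ref{thm:limit}}\label{app:limit}

Condition on $U$ and put $\theta_k^\circ=\theta_0+\iota\log(T_k/k)$, so that $ke^{x_i^T\theta_k^\circ}=T_ke^{x_i^T\theta_0}$. Then
\[
S_k:=m^{-1/2}\nabla\ell_k(\theta_k^\circ)=m^{-1/2}\sum_{j\le k}\sum_{i\le m}\big(Y_{ji}-\E[Y_{ji}\mid U]\big)x_i .
\]
The summands are independent with bounded third moments. By Lyapunov's theorem, $(S_k)_k$ converges in distribution to $(H^{1/2}B_d(T_k))_k$, where $B_d$ is a $d$-dimensional Brownian motion. Uniformly for $b$ in compact sets,
\[
\ell_k(\theta_k^\circ+b/\sqrt m)-\ell_k(\theta_k^\circ)=b^TS_k-\tfrac12T_k\,b^THb+o(1).
\]
Since $\ell_k$ is concave, its maximizer exists with probability tending to one and satisfies $\sqrt m(\hat\theta_k-\theta_k^\circ)=(T_kH)^{-1}S_k+o_P(1)$. Consequently $\hat H_k/m\to T_kH$ in probability. Because $a^T\iota=0$,
\[
W_k=\frac{a^TH^{-1}S_k}{(T_k\,a^TH^{-1}a)^{1/2}}+o_P(1).
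\]
This proves both assertions conditionally on $U$, and bounded convergence removes the conditioning.\qed

\end{document}
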